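# On the Optimal Cost of Learning in Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine must process $n$ jobs from each of $K$ types whose size distributions are unknown. For exponential sizes, Merlis et al. (2023) obtained an excess flow time of order $n^{3/2}\sqrt{\log(nK)}$ and asked whether the exponential assumption can be dropped. We remove both the assumption and the logarithm. One preemptive algorithm satisfies $\sqrt{\mathbb E[C]}\le\sqrt{C^*}+O(\sum_k\sqrt{n\lambda_k})$ for all distributions with finite means $\lambda_k$, where $C^*$ is the optimal expected cost with known distributions. This is tight for every vector of means once $n$ is large. Without preemption, no algorithm achieves excess cost $o(n^2)$ in this generality. For exponential sizes, we determine the minimax excess cost up to universal constants, with and without preemption, for every $n$, $K$ and vector of means.

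## 1. Introduction

In single machine scheduling, a batch of jobs shares one processor, and the usual objective is the *flow time*, the sum of the completion times. When job sizes are random with known distributions, an index rule is optimal (Sevcik, 1974; Gittins, 1979). Often, however, the scheduler only knows which jobs are alike. It must then learn the distributions from the jobs it is scheduling, while every unfinished job waits.

Merlis et al. (2023) studied this problem with $n$ jobs from each of $K$ exponential types, of means $\lambda_1\le\dots\le\lambda_K$. Write
$$V=\sum_{\ell<k}\lambda_\ell=\sum_k(K-k)\lambda_k,\qquad G=\sum_{\ell<k}(\lambda_k-\lambda_\ell).$$
Their main results (Propositions 5.1 and 6.1) bound the excess cost by $O(n^{3/2}\sqrt{\log(nK)}\,(V+G))$ without preemption and by $O(n^{3/2}\sqrt{\log(nK)}\,V)$ with it. Both bounds have remainder terms that grow with $\lambda_K$. Their lower bounds cover only non-preemptive algorithms.

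Their preemptive analysis relies on memorylessness. Without that property, the optimal policy may interrupt jobs at many ages, and all these ages have to be learned. Interrupted jobs give only censored observations, while running even a few jobs to completion can be too expensive when tails are heavy.

We prove four results. **(1)** Our main result, Theorem 6.2, is a preemptive algorithm with excess cost $O(Kn^{3/2}\sum_k\lambda_k)$ for *arbitrary* distributions with finite means. It needs no bound on the support, variance or hazard rate, and it competes with the optimal preemptive policy. **(2)** We give a matching lower bound, and show that non-preemptive algorithms can be forced to lose $\Omega(n^2)$. **(3)** For exponential sizes, two simple index rules have excess cost at most $3n^{3/2}V$ with preemption and $3n^{3/2}V+nG$ without it. These bounds are smaller than the corresponding main bounds of Merlis et al. for all parameter values. **(4)** We show that both are minimax optimal up to universal constants.

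## 2. Related Work

**Scheduling problems.** With no information on sizes, Round Robin is 2-competitive against the clairvoyant optimum, and this is asymptotically best possible (Motwani et al., 1994). We compare instead with the best policy that knows the distributions, so ratios close to one are possible.

*Learning in scheduling.* The closest work is that of Merlis et al. (2023), whose model we use. Bayesian versions with exponential sizes were studied by Hamada and Glazebrook (1993) and Marbán et al. (2011). Lee and Vojnović (2021) learn holding costs. Eliáš et al. (2024) and Benomar et al. (2025) use sampling to compete with a finite family of $g$ candidates on $N$ jobs, at additive cost $O(N^{5/3}\log^{1/3}g)$ times the largest size. Rozhoň (2026) obtains instance optimality up to $o(N^2)$ for bounded sizes in models with testing. Like us, he works with the area under the curve of unfinished jobs.

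*Estimated Gittins policies.* Ramakrishna et al. (2026) and Gast et al. (2026) build near-optimal M/G/1 policies from complete samples given in advance. Moseley et al. (2025) start from predicted distributions. Our scheduler has neither and pays for all of its observations.

*Borrowed ideas.* Describing an index policy through a rising price for stopping is due to Whittle (1980) and Weber (1992). Scully et al. (2020) use this device in queues, and Lemma 4.2 is a batch form of it. Playing the most informative surviving action comes from one-sided bandits (Zhao and Chen, 2019). Removing a logarithm by lowering confidence levels as samples grow comes from Audibert and Bubeck (2009). Our exponential index is the greedy rule of Marbán et al. with an optimistic prior. Similar bonuses, inversely proportional to the number of pulls, appear in Cowan and Katehakis (2015) and Simchi-Levi et al. (2022).

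## 3. Setting and Notations

There are $N=nK$ jobs with independent sizes $P_j\ge0$. The $n$ jobs of type $k$, also written $P^k_1,\dots,P^k_n$, have survival function $S_k(x)=\mathbb P(P^k_1>x)$ and mean $\lambda_k\in(0,\infty)$. In the analysis, types are numbered by increasing mean.

An algorithm sees which jobs share a type and discovers a size only when the job ends. A job of size zero ends at time zero. Algorithms may randomize and never idle. Preemptive algorithms may pause jobs and share the machine among them.

Let $e_j$ be the end date of job $j$, let $Q(t)$ be the number of unfinished jobs at time $t$, and let $D_{ji}$ be the service that $j$ receives before $i$ ends. The cost of an algorithm $A$ is
$$C_A=\sum_je_j=\int_0^\infty Q(t)\,dt=\sum_jP_j+\sum_{i\ne j}D_{ji}.\tag{1}$$

We denote by $\mathcal E(\boldsymbol\lambda)$ the set of exponential instances whose sorted means are at most $\lambda_1,\dots,\lambda_K$, respectively. For a function $f$, we write $\|f\|^2=\int_0^\infty f^2$. For a random variable $X$, we write $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. The symbol $\lesssim$ hides a universal constant, which in a bound on $\|X\|_m$ may depend on $m$.

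## 4. Benchmark: Scheduling with Known Distributions

Let $C^*$ be the infimum of $\mathbb E[C_A]$ over preemptive algorithms that know the distribution of each type. The *excess cost* of $A$ is $\mathbb E[C_A]-C^*$.

### 4.1 Exponential Sizes

Let FTPP run the types by increasing mean, so that $\mathbb E[C_{\rm FTPP}]=\binom{n+1}2\sum_k\lambda_k+n^2V$. Let $I_{k\ell}$ count the pairs in which a job of type $k$ ends before a job of type $\ell$.

**Lemma 4.1.** *Suppose that the sizes are exponential, or that they are positive and $A$ is non-preemptive. Then*
$$\mathbb E[C_A]=\mathbb E[C_{\rm FTPP}]+\sum_{\ell<k}(\lambda_k-\lambda_\ell)\,\mathbb E[I_{k\ell}].$$
*In particular, $C^*=\mathbb E[C_{\rm FTPP}]$ for exponential sizes.*

The proof is in Appendix A.1. The non-preemptive case is essentially Lemma 5.2 of Merlis et al. Their preemptive version has an additional term $(K-1)n\sum_k\lambda_k$, which they conjectured to be unnecessary.

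### 4.2 Arbitrary Sizes

A *profile* is a nonincreasing, right-continuous, integrable function $\nu:[0,\infty)\to[0,\infty)$, with $\nu(\infty)=0$. The profile of a set of jobs counts those of size larger than $x$. For a price $c>0$, define
$$L_c[\nu](x)=\int_0^x\nu+c\,\nu(x),\qquad x\in[0,\infty].$$
This is the work needed to run every job up to age $x$, plus a charge $c$ for each job left unfinished. It is lower semicontinuous in $x$, so its minima over closed intervals are attained.

The function $H(c)=\sum_k\min_xL_c[nS_k](x)$ is concave, nondecreasing, and at most $\min(Nc,\,n\sum_k\lambda_k)$. Hence $H(c)=\int_0^cq$ for a nonincreasing function $q$ with
$$0\le q\le N,\qquad\int_0^\infty q\le n\sum_k\lambda_k.\tag{2}$$

**Lemma 4.2.** $C^*\ge\frac12\|q\|^2$.

*Proof sketch (full proof in Appendix A.2).* Every algorithm satisfies $t+c\,\mathbb E[Q(t)]\ge H(c)$ for all $t$ and $c$. The area under the upper envelope of these lines is $\frac12\|q\|^2$.

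## 5. Non-Preemptive Algorithms

### 5.1 Description of PAD-U

This algorithm is designed for exponential sizes. It pads the sample of each type with fictitious jobs of size zero. Set $b=\sqrt n$, $Y^k_0=0$ and
$$Y^k_m=\max_{1\le i\le m}\frac{P^k_1+\dots+P^k_i}{i-1+b}.$$

**PAD-U type selection.** Let $m_k$ be the number of completed jobs of type $k$. Run to completion the next job of an unfinished type with the smallest $Y^k_{m_k}$.

### 5.2 Cost Analysis

**Proposition 5.1.** *On every instance in $\mathcal E(\boldsymbol\lambda)$,*
$$\mathbb E[C_{\text{PAD-U}}]\le C^*+(2n^{3/2}+n)V+nG.$$

*Proof sketch (full proof in Appendix B.1).* Padding gives a long type a head start, which costs about $nb\lambda_\ell$ against a shorter type $\ell$. It also protects type $\ell$ from unlucky samples, which then cost at most $n^2\lambda_\ell/b$. The choice $b=\sqrt n$ balances the two terms.

### 5.3 Lower Bounds

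**Proposition 5.2.** *Let $A$ be a non-preemptive algorithm.*

*(a) For every $\boldsymbol\lambda$, its excess cost is at least $nG/2$ on some instance in $\mathcal E(\boldsymbol\lambda)$.*

*(b) For $K=2$, its excess cost is at least $n^2/4$ on some instance with means $1$ and $2$.*

The proofs are in Appendix B.2. Part (a) improves the bound $nG/K$ of Merlis et al. Part (b) shows that the exponential assumption cannot simply be dropped in this setting.

## 6. Preemptive Algorithms

### 6.1 PAD-RR and CASCADE

**PAD-RR type selection.** Jobs of the same type are run one after another. A type that has received total service $T_k$ and completed $m_k$ jobs has index $T_k/(m_k+b)$. Serve the unfinished types of smallest index, sharing the machine so that tied indices grow together.

**CASCADE.** This algorithm handles arbitrary distributions. Every job independently draws a *level* $i\ge1$ with probability $2^{-i}$. A *block* consists of the jobs of one type and one level. The small blocks at high levels explore, and each block chooses an age threshold for the block below it.

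> **Algorithm 1: CASCADE**
>
> For each price $c=2^{s/N}$, $s\in\mathbb Z$, in increasing order until all jobs have ended, set $z=2^{\lfloor\log_2c\rfloor-1}$ and do the following for each type.
>
> 1. Let $h$ be the highest level of a job of this type, and let $\nu_i$ be the profile of its block at level $i$. Set $x_{h+1}=\infty$.
> 2. For $i=h+1,h,\dots,1$:
>    - Take the jobs of block $i$ in a fresh uniformly random order. Run each until it ends or its total service is at least $x_i$.
>    - Set $\tau_i=2^{i/8}\sqrt{1+\nu_i(\min(x_i,z))}$.
>    - Let $x_{i-1}$ be the largest $x\le x_i$ that passes the test
> $$L_c[\nu_i](x)+x\le\min_{y\le x_i}\big(L_c[\nu_i](y)+y\big)+c\,\tau_i.\tag{3}$$

The test uses $\nu_i$ only on $[0,x_i]$, where it has just been observed. The added term $x$ acts as one fictitious job of infinite size and keeps the thresholds finite.

Block $h+1$ is empty, so $x_h=2^{(h+1)/8}c$. The work done up to price $c$ therefore tends to zero with $c$, and the schedule is well defined. Starting from a price $c_{\min}>0$ gives finitely many preemptions and adds at most $N^2c_{\min}$ to our bound on the expected cost (Appendix C.4).

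### 6.2 Cost Analysis

**Proposition 6.1.** *On every instance in $\mathcal E(\boldsymbol\lambda)$,*
$$\mathbb E[C_{\text{PAD-RR}}]\le C^*+(2n^{3/2}+n)V.$$

The proof is in Appendix C.1. This bound on the excess cost does not involve $\lambda_K$ at all.

**Theorem 6.2.** *There is a universal constant $\kappa$ such that, for all $n$, $K$ and all distributions with finite means,*
$$\sqrt{\mathbb E[C_{\rm CASCADE}]}\ \le\ \sqrt{C^*}+\kappa\Big\|\sum_k\sqrt{nS_k}\Big\|\ \le\ \sqrt{C^*}+\kappa\sum_k\sqrt{n\lambda_k}.$$
*In particular,*
$$\mathbb E[C_{\rm CASCADE}]-C^*\le(2\kappa+\kappa^2)\,Kn^{3/2}\sum_k\lambda_k.$$
*If the sizes are exponential, then $\mathbb E[C_{\rm CASCADE}]\le(1+2\kappa/\sqrt n)^2\,C^*$, whatever $K$ and $\boldsymbol\lambda$.*

*Proof sketch (full proof in Appendices C.2–C.5).* Near-optimal thresholds at price $c$ have two useful properties. They leave at most about twice as many jobs unfinished as the threshold $z$, and before them the profile decays roughly exponentially at scale $c$. Heavy tails thus have little effect on the sampling error at these thresholds.

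We deduce that the thresholds chosen for a type with profile $\nu$ lose only $O(c\sqrt{\nu(z)})$ in the objective $L_c$. The schedule then stays below the lines of Lemma 4.2 with $q$ replaced by $q+g$, where $g$ is of order $\sum_k\sqrt{nS_k}$. Its cost is essentially at most $\frac12\|q+g\|^2$, and the triangle inequality concludes.

### 6.3 Lower Bounds

**Proposition 6.3.** *Let $A$ be any algorithm, possibly preemptive and possibly tuned to $\boldsymbol\lambda$.*

*(a) Its excess cost is at least $n^{3/2}V/512$ on some instance in $\mathcal E(\boldsymbol\lambda)$.*

*(b) If $n\ge\max(2,\lambda_K/\lambda_1)$, there are distributions with means at most $\lambda_1,\dots,\lambda_K$ for which*
$$\sqrt{\mathbb E[C_A]}-\sqrt{C^*}\gtrsim\sum_k\sqrt{n\lambda_k}.$$

*Proof sketch (full proof in Appendix C.6).* For (a), we split the types into groups and make the means within each group too close to be ordered reliably. For (b), we perturb the initial hazard rate of each type, so that the algorithm cannot tell whether to favor its new jobs or its old ones.

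### 6.4 Discussion

**Preemptive vs. Non-Preemptive.** The minimax excess cost over $\mathcal E(\boldsymbol\lambda)$ is $\Theta(n^{3/2}V)$ with preemption and $\Theta(n^{3/2}V+nG)$ without it. For exponential sizes, preemption therefore changes the order of the excess cost exactly when $G\gg\sqrt n\,V$. For two types with arbitrary distributions of bounded mean, it improves the rate itself, from $n^2$ to $n^{3/2}$.

**Scope of the bounds.** Our proof gives a very large value of $\kappa$, so the padded rules have much better numerical guarantees when sizes are known to be exponential. Our bounds also do not exploit gaps between the means. They do not replace the $O(n\log n)$ bounds of Merlis et al. for fixed, well-separated exponential types.

## 7. Conclusion and Future Work

With preemption, finite means suffice to learn a schedule at excess cost of order $n^{3/2}$, and this order is optimal. It remains open to find the sharp constants, and to combine the guarantee of Theorem 6.2 with logarithmic bounds on easy instances. Release dates and parallel machines are other natural extensions.

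## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Z. Benomar, R. Cosson, A. Lindermayr and J. Schlöter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662, 2025.
- W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies. arXiv:1505.02865, 2015.
- M. Eliáš, H. Kaplan, Y. Mansour and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.
- N. Gast, B. Gaujal and A. Obrecht. Scheduling jobs with unknown size distribution in a M/G/1 queue: the shifted empirical Gittins. arXiv:2606.24703, 2026.
- J. C. Gittins. Bandit processes and dynamic allocation indices. J. R. Stat. Soc. B, 1979.
- T. Hamada and K. D. Glazebrook. A Bayesian sequential single machine scheduling problem to minimize the expected weighted sum of flowtimes of jobs with exponential processing times. Oper. Res., 1993.
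- D. Lee and M. Vojnović. Scheduling jobs with stochastic holding costs. NeurIPS, 2021.
- S. Marbán, C. Rutten and T. Vredeveld. Learning in stochastic machine scheduling. WAOA, 2011.
- N. Merlis, H. Richard, F. Sentenac, C. Odic, M. Molina and V. Perchet. On preemption and learning in stochastic scheduling. ICML, 2023. arXiv:2205.15695.
- B. Moseley, H. Newman, K. Pruhs and R. Zhou. Robust Gittins for stochastic scheduling. arXiv:2504.10743, 2025.
- R. Motwani, S. Phillips and E. Torng. Nonclairvoyant scheduling. Theor. Comput. Sci., 1994.
- S. Ramakrishna, A. Harlev and Z. Scully. Empirical Gittins for data-driven M/G/1 scheduling with arbitrary job size distributions. SIGMETRICS, 2026.
- V. Rozhoň. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.
- Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. POMACS, 2020.
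- K. C. Sevcik. Scheduling for minimum total loss using service time distributions. J. ACM, 1974.
- D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS, 2022.
- R. Weber. On the Gittins index for multiarmed bandits. Ann. Appl. Probab., 1992.
- P. Whittle. Multi-armed bandits and the Gittins index. J. R. Stat. Soc. B, 1980.
- H. Zhao and W. Chen. Stochastic one-sided full-information bandit. arXiv:1906.08656, 2019.

## Appendix A. Benchmark

Fix the random bits of an algorithm and all sizes except $P_j$. Until job $j$ has received service $P_j$, the run coincides with the run in which $P_j=\infty$. The latter run is independent of $P_j$. Both proofs below use this observation.

### A.1 Proof of Lemma 4.1

Suppose that $\mathbb P(P_j>x)=e^{-\Gamma(x)}$, where $\Gamma$ increases continuously from $0$ to $\infty$. In the run with $P_j=\infty$, let $\zeta\in[0,\infty]$ be the service given to $j$ before $i$ ends.

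Almost surely $P_j\ne\zeta$. If $P_j<\zeta$ then $e_j<e_i$, and otherwise $e_j>e_i$. In both cases $D_{ji}=\min(P_j,\zeta)$. Since $\Gamma(P_j)$ is a standard exponential variable independent of $\zeta$,
$$\mathbb E[\Gamma(D_{ji})]=\mathbb E\big[1-e^{-\Gamma(\zeta)}\big]=\mathbb P(e_j<e_i).\tag{4}$$

For exponential sizes, this reads $\mathbb E[D_{ji}]=\mathbb E[P_j]\,\mathbb P(e_j<e_i)$. The same equality holds for a non-preemptive algorithm, because the event that $j$ starts before $i$ is independent of $P_j$.

In (1), each unordered pair of jobs thus contributes its smaller mean, plus the difference of the means times the probability that the job of larger mean ends first. Summing over pairs proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Fix a time $t$ and a job $j$ of type $k$. Let $\zeta$ be its service by time $t$ in the run with $P_j=\infty$. Its true service is $\min(P_j,\zeta)$, and it is unfinished exactly when $P_j>\zeta$. Moreover,
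$$\mathbb E\big[\min(P_j,\zeta)+c\,\mathbf 1\{P_j>\zeta\}\mid\zeta\big]=L_c[S_k](\zeta).$$
Summing over jobs gives $t+c\,\mathbb E[Q(t)]\ge H(c)$.

Let $v>0$ and $0\le t<\int(q-v)_+$. At $c=\sup\{u:q(u)>v\}$ we have $H(c)-cv=\int(q-v)_+>t$, so $\mathbb E[Q(t)]>v$. Hence
$$\mathbb E[C_A]=\int_0^\infty\big|\{t:\mathbb E[Q(t)]>v\}\big|\,dv\ge\int_0^\infty\!\!\int_0^\infty(q(u)-v)_+\,du\,dv=\tfrac12\|q\|^2.\qquad∎$$

## Appendix B. Analysis of Non-Preemptive Algorithms

### B.1 Upper Bound for PAD-U

**Lemma B.1.** *For exponential sizes and $\ell<k$, let $\tilde I_{k\ell}$ count the pairs $(i,j)\in[n]^2$ with $Y^k_j\le Y^\ell_i$. Then*
$$(\lambda_k-\lambda_\ell)\,\mathbb E[\tilde I_{k\ell}]\le(2n^{3/2}+n)\lambda_\ell.$$

*Proof.* Independently for each type, let $Y^k$ be a uniformly chosen term of $Y^k_1,\dots,Y^k_n$.

**Lower tail.** Fix $y>0$. Run the jobs of type $k$ in order, and let $T$ and $m$ be the work done and the number of completions. Stop when $T$ reaches $y(m+b)$ or when $m=n$. At that point, $m=\#\{j\in[n]:Y^k_j\le y\}$ and $T\le y(m+b)$.

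Each job is run up to an age limit determined by the earlier jobs. Its expected service is therefore $\lambda_k$ times its probability of completion, so $\mathbb E[T]=\lambda_k\mathbb E[m]$. It follows that
$$(\lambda_k-y)_+\,\mathbb P(Y^k\le y)\le by/n.\tag{5}$$

**Upper tail.** Let $\Pi$ be a Poisson process of rate one whose first $n$ gaps are $P^\ell_i/\lambda_\ell$, and let $\theta>0$. If $Y^\ell_n>(1+\theta)\lambda_\ell$, then for some $i$, the time $t=(1+\theta)(i-1+b)$ satisfies $\Pi(t)\le i-1=t/(1+\theta)-b$.

Since $1-e^{-\theta}\ge\theta/(1+\theta)$, the martingale $\exp(t(1-e^{-\theta})-\theta\Pi(t))$ then reaches $e^{\theta b}$. By Ville's inequality, this has probability at most $e^{-\theta b}$. Integrating over $\theta$,
$$\mathbb E[(Y^\ell-\lambda_\ell)_+]\le\lambda_\ell/b.\tag{6}$$

**Combining both bounds.** We have $\lambda_k-\lambda_\ell\le(\lambda_k-Y^\ell)_++(Y^\ell-\lambda_\ell)_+$. Apply (5) conditionally on $Y^\ell$, and then (6):
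$$(\lambda_k-\lambda_\ell)\,\mathbb P(Y^k\le Y^\ell)\le\frac bn\,\mathbb E[Y^\ell]+\frac{\lambda_\ell}b\le\Big(\frac{b+1}n+\frac1b\Big)\lambda_\ell.$$
Multiply by $n^2$. ∎

*Proof of Proposition 5.1.* If PAD-U runs job $j$ of type $k$ before job $i$ of type $\ell$, then $Y^k_{j-1}\le Y^\ell_{i-1}\le Y^\ell_i$. Counting the pairs with $j=1$ separately gives $I_{k\ell}\le n+\tilde I_{k\ell}$.

Lemmas 4.1 and B.1 now give the bound, with $V$ and $G$ evaluated at the true means. The excess term equals $2n^{3/2}V+n\sum_{\ell<k}\lambda_k$, which is nondecreasing in each sorted mean. The bound therefore holds throughout $\mathcal E(\boldsymbol\lambda)$. ∎

### B.2 Lower Bounds: Proof of Proposition 5.2

**(a)** Assign the $K$ exponential distributions to the labels by a uniformly random permutation. Whenever the algorithm starts a new label, its distribution is conditionally uniform among those not yet started. The types are therefore started in a uniformly random order.

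For $\ell<k$, type $k$ is started before type $\ell$ with probability $1/2$, and then $I_{k\ell}\ge n$. By Lemma 4.1, the average excess cost is at least $nG/2$.

**(b)** Give the jobs of one type size $1$. Give those of the other size $1+2n$ with probability $1/(2n)$, and size $1$ otherwise. Under either assignment of labels, all sizes equal $1$ with probability at least $1/2$.

On the all-ones input, the jobs of one label precede those of the other in at least $n^2/2$ pairs, in expectation. Give that label the distribution of mean $2$. Lemma 4.1 and $C^*\le\mathbb E[C_{\rm FTPP}]$ show that the excess cost is at least $n^2/4$. ∎

## Appendix C. Analysis of Preemptive Algorithms

### C.1 Upper Bound for PAD-RR

Until job $i$ of type $\ell$ ends, the index of type $\ell$ is at most $Y^\ell_i$. If $Y^k_j>Y^\ell_i$, job $j$ of type $k$ can end only after type $k$ has been served at an index larger than $Y^\ell_i$. It therefore ends after job $i$ of type $\ell$. Thus $I_{k\ell}\le\tilde I_{k\ell}$, and Proposition 6.1 follows from Lemmas 4.1 and B.1 and the monotonicity of $V$. ∎

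### C.2 Near-Optimal Thresholds

**Lemma C.1.** *Let $\nu$ be a profile and write $L=L_c[\nu]$. Suppose that $0\le z\le c/2$ and $\nu(z)\le M$.*

*(a) For all $x$, $\nu(x)\le2M+2(L(x)-\min L)/c$.*

*(b) If $L(x)\le\min_{[0,x]}L+cd$, then $\frac1c\int_y^x\nu\le d+Me^{-(y-z)/c}$ for $z\le y\le x$.*

*(c) If $\nu$ is integer-valued and $M\ge1$, the smallest minimizer of $L$ on any interval $[0,\bar x]$, with $\bar x\le\infty$, is at most $c(2+\ln M)$.*

*Proof.* (a) This is clear for $x\ge z$. For $x<z$,
$$L(x)-L(z)=c\nu(x)-c\nu(z)-\int_x^z\nu\ge\tfrac c2\nu(x)-cM.$$

(b) Let $F(y)=\frac1c\int_y^x\nu$. The inequality $L(x)-L(y)\le cd$ gives $F(y)-d\le\nu(y)$. Since $F'=-\nu/c$ almost everywhere, $e^{y/c}(F(y)-d)$ is nonincreasing. Finally, $F(z)-d\le M$.

(c) Let $B=c(2+\ln M)$, and suppose that the smallest minimizer $x$ exceeds $B$. By (b) with $d=0$,
$$\nu(B)\le\frac1c\int_{B-c}^x\nu\le e^{-1/2}<1.$$
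So $\nu(B)=0$ and $L(B)=L(x)$, a contradiction. ∎

### C.3 Regret at a Fixed Price

Fix one type and the sizes of its jobs, with profile $\nu=\sum_i\nu_i$. Only the levels are random here, since the thresholds do not depend on the order within blocks. Set $x_i=\infty$ for $i>h$, and define
$$r_i(c)=L_c[\nu_i](x_i)-\min L_c[\nu_i],\qquad X_a=\sum_{i\ge1}\max_{c\in[a,2a)}r_i(c).$$
From now on, $a$ denotes an integer power of two and $c$ a price used by the algorithm.

**Lemma C.2.** $\|X_a\|_2\lesssim a\sqrt{\nu(a/2)}$.

*Proof.* Every price in $[a,2a)$ has $z=a/2$. Write
$$M=\nu(z),\qquad p_i=2^{-i},\qquad\beta_i=2^{i/8},\qquad\sigma_i=\sqrt{1+p_iM}.$$
For a given price $c$, let $L^i=L_c[\nu_i]$ and $d(x)=(L_c[\nu](x)-\min L_c[\nu])/c$.

**Step 1: Levels without long jobs.** Suppose that $\nu_i(z)=0$ and $x_i\ge z$. A job of size $P\le z$ contributes at least $\min(P,c)=P$ to $L^i$ at any threshold. Both $z$ and $x_i$ therefore minimize $L^i$. Thus $r_i(c)=0$, and $z$ passes test (3) because $z\le c\tau_i$, so $x_{i-1}\ge z$.

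By downward induction, $r_i$ vanishes on $[a,2a)$ unless some job of level at least $i$ has size above $z$. Hence
$$\mathbb P\Big(\max_{c\in[a,2a)}r_i(c)>0\Big)\le2p_iM.\tag{7}$$
This proves the lemma when $M=0$.

Assume now that $M\ge1$, and set $B=c(2+\ln M)$. Since $M\le2^i\sigma_i^2$ and $1+\ln\sigma_i\le\sigma_i$,
$$B/c\le2\sigma_i+i\le3i\sigma_i\qquad\text{for all }i\ge1.\tag{8}$$

**Step 2: Uniform concentration.** We construct random variables $\xi_i\ge1$, with $\|\xi_i\|_m\lesssim1$ for each $m$, such that for all $c\in[a,2a)$ and all finite $x,y\ge0$,
$$\frac{L^i(x)-L^i(y)}c\le\frac54p_id(x)-\frac34p_id(y)+\xi_i\Big(2\sigma_i+\frac{x+y}c\Big).\tag{9}$$

Drop the index from $p_i$, $\sigma_i$ and $\xi_i$. Let $\epsilon=\nu_i-p\nu$, and for $0<\theta\le1$ let
$$W_\theta=\sup_y\big(|\epsilon(y)|-\theta p\nu(y)\big)\ge0.$$
List the jobs by decreasing size. Then $\epsilon(y)$ is the sum of the first $\nu(y)$ terms of a sequence of independent centered Bernoulli($p$) variables. Each term has moment generating function at most $e^{p\theta^2}$ at $\pm\theta$. Ville's inequality gives $\mathbb P(W_\theta>w)\le2e^{-\theta w}$, so $\|W_\theta\|_m\lesssim1/\theta$.

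Set $\theta(u)=\frac1{16}\min(1,e^{u/2}/\sigma)$ and
$$\xi=1+W_{1/16}+\frac1\sigma\Big(2W_{\theta(0)}+\int_0^{2\ln\sigma}W_{\theta(u)}\,du\Big).$$
Minkowski's inequality gives $\|\xi\|_m\lesssim1$.

Let $\Delta(x)=\frac1c\int_z^x\epsilon+\epsilon(x)$. The left side of (9) equals $p(d(x)-d(y))+\Delta(x)-\Delta(y)$, so it suffices to show that
$$|\Delta(x)|\le\tfrac14p\,d(x)+\xi(\sigma+x/c).\tag{10}$$
By Lemma C.1(a), for every $y\ge x$,
$$|\epsilon(y)|\le\frac p{16\sigma}\big(2M+2d(x)\big)+W_{\theta(0)}\le\frac\sigma8+\frac{p\,d(x)}8+W_{\theta(0)}.\tag{11}$$
If $x\le z$, then $|\Delta(x)|$ is at most $3/2$ times the right side of (11), which proves (10).

If $x>z$, let $\bar u=(x-z)/c$ and $F(u)=\int_u^{\bar u}\nu(z+cv)\,dv$. Lemma C.1(b) gives $F(u)\le d(x)+Me^{-u}$. Integrating by parts,
$$\int_0^{\bar u}\theta(u)\nu(z+cu)\,du=\theta(0)F(0)+\int_0^{\bar u}F\theta'\le\frac{d(x)}{16}+\frac M{8\sigma}.$$
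Using $|\epsilon(z+cu)|\le\theta(u)p\nu(z+cu)+W_{\theta(u)}$, we obtain
$$\frac1c\int_z^x|\epsilon|\le\frac{p\,d(x)}{16}+\frac\sigma8+\int_0^{2\ln\sigma}W_{\theta(u)}\,du+\frac xc\,W_{1/16}.$$
Adding (11) at $y=x$ proves (10).

**Step 3: Size of the tolerance.** Let $U_i=\min_{x\le x_i}d(x)$, so that $U_i=0$ for $i>h$. Lemma C.1(a) and the monotonicity of $\nu$ give $\nu(\min(x_i,z))\le2M+2U_i$. We also have $|\nu_i-p_i\nu|\le p_i\nu/16+\xi_i-1$ everywhere. Consequently,
$$\sigma_i^2\le2\xi_i(1+\nu_i(z)),\qquad1+\nu_i(\min(x_i,z))\le3\xi_i\sigma_i^2+3p_iU_i,$$
and so
$$\frac{\beta_i\sigma_i}{\sqrt{2\xi_i}}\le\tau_i\le4\beta_i(\xi_i\sigma_i+p_iU_i).\tag{12}$$

**Step 4: Thresholds are not too small.** Fix $2\le i\le h+1$. Let $x^\circ$ be the smallest minimizer of $d$ on $[0,x_i]$. By Lemma C.1(c), $x^\circ\le B$. If $x_{i-1}\ge x^\circ$, then $U_{i-1}=U_i$.

Otherwise, $x^\circ$ fails test (3). A minimizer $y$ on the right side of (3) passes it, so $y\le x_{i-1}<x^\circ\le B$. By (8) and (9),
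$$\tau_i<\frac{L^i(x^\circ)-L^i(y)+B}c\le\frac54p_iU_i-\frac34p_id(y)+11i\xi_i\sigma_i.$$
By (12), the inequality $11i\xi_i\sigma_i>\tau_i$ can hold only if $16i\xi_i^2>\beta_i$. Since $U_{i-1}\le d(y)$, in both cases
$$U_{i-1}\le2U_i+15i\,2^i\xi_i\sigma_i\,\mathbf 1\{16i\xi_i^2>\beta_i\}.$$
Unrolling from $U_{h+1}=0$ shows that, for all $i$ and $c$,
$$U_i\le U:=15\sum_{j\ge1}j\,4^j\xi_j\sigma_j\,\mathbf 1\{16j\xi_j^2>\beta_j\}.$$
The indicator is at most $(16j\xi_j^2/\beta_j)^{24}=(16j)^{24}\xi_j^{48}8^{-j}$, and $\sigma_j\le\sqrt{2M}$. Hence $\|U\|_m\lesssim\sqrt M$ for each $m$.

**Step 5: Thresholds are not too large.** Keep $i$ and $x^\circ$ as above, and write $x=x_{i-1}$. Since $\nu_i(z)\le M$, the smallest minimizer of $L^i$ on $[0,x_i]$ is at most $B$. Comparing $x$ with this minimizer in (3), and then with $x^\circ$, gives
$$x\le B+c\tau_i,\qquad L^i(x)-L^i(x^\circ)\le B+c\tau_i.$$

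Put $R_i=\beta_i(\xi_i\sigma_i+p_iU)$. By (8), (12) and $i\lesssim\beta_i$, each of $\sigma_i$, $p_iU_i$, $B/c$, $\tau_i$ and $x/c$ is $\lesssim R_i$. Applying (9) to the pair $(x^\circ,x)$ therefore gives $p_id(x)\lesssim\xi_iR_i$.

Now apply (9) at level $i-1$ to $x$ and the smallest global minimizer of $L^{i-1}$, which is also at most $B$. Since $p_{i-1}=2p_i$ and $\sigma_{i-1}\le2\sigma_i$,
$$\max_{c\in[a,2a)}r_{i-1}(c)\lesssim a\,\xi_{i-1}\xi_iR_i.$$
This also holds for $i>h+1$, where the left side is zero. By Hölder's inequality and $p_i\sqrt M\le\sigma_i$, the right side has $\|\cdot\|_4$-norm $\lesssim a\beta_i\sigma_i$.

Combining this with (7) by Hölder's inequality, and using $M\ge1$,
$$\Big\|\max_{c\in[a,2a)}r_{i-1}(c)\Big\|_2\lesssim a\beta_i\sigma_i\min(1,p_iM)^{1/4}\lesssim a\beta_ip_i^{1/4}\sqrt M=a\,2^{-i/8}\sqrt M.$$
Summing over $i\ge2$ proves the lemma. ∎

### C.4 Cost Decomposition

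Let $\nu^k$ be the profile of the jobs of type $k$, let $X^k_a$ be the corresponding variable from Lemma C.2, and let $\rho=2^{1/N}$. By Step 1 above, all jobs end once $z$ exceeds the largest size.

**Lemma C.3.** *Fix all sizes and levels. Suppose that a function $f\ge0$ satisfies, at every price $c$,*
$$\sum_k\Big(\min L_c[\nu^k]+2\sum_{a\le c}X^k_a\Big)\le\int_0^cf.$$
*Then the expected cost of CASCADE over its random orders is at most $\frac\rho2\|f\|^2+\frac12\sum_jP_j$.*

*Proof.* Call the service of one block at one price a *step*. The start and end of each step, and the values of $Q$ at these times, do not depend on the random orders. Let $\tilde Q$ interpolate $Q$ linearly over each step.

**Cost of a step.** Suppose that a step starts with $Q_0$ unfinished jobs and gives service $w_j$ to job $j$. Let $\delta_j$ indicate that $j$ ends in this step. The expected integral of $Q$ over the step is
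$$\sum_jw_j\Big(Q_0-\frac12\sum_{i\ne j}\delta_i\Big).$$
This equals the integral of $\tilde Q$ over the step plus $\frac12\sum_jw_j\delta_j$. The expected total cost is thus at most $\int\tilde Q+\frac12\sum_jP_j$.

**State between steps.** Let $t$ be the start or end of a step at price $c$. Consider a nonempty block, and drop its indices from $L$, $x$ and $r$. It was last served at a price $c_1\in\{c/\rho,c\}$. Its largest threshold so far is $\bar x=x(c_0)$ for some $c_0\le c_1$.

For $x\ge y$, the difference $L_{c'}(x)-L_{c'}(y)$ is nonincreasing in $c'$. Hence
$$L_{c_1}(\bar x)-L_{c_1}(x(c_1))\le L_{c_0}(\bar x)-L_{c_0}(x(c_1))\le r(c_0),$$
and so
$$L_{c/\rho}(\bar x)\le L_{c_1}(\bar x)\le\min L_c+r(c_1)+r(c_0).$$
Summed over all blocks, the left side is $t+(c/\rho)Q(t)$. The minima of the blocks of type $k$ sum to at most $\min L_c[\nu^k]$. Therefore
$$t+\frac c\rho\,\tilde Q(t)\le\int_0^cf\tag{13}$$
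at both ends of the step and, by linearity, throughout it.

**Area.** If $\tilde Q(t)>v$, then (13) gives $t\le\int(f-v/\rho)_+$. Integrating this bound over $v>0$ gives $\int\tilde Q\le\frac\rho2\|f\|^2$. ∎

If the algorithm starts at price $c_{\min}$, the blocks not yet served add at most $Nc_{\min}$ to the right side of (13). Since $\tilde Q\le N$, this adds at most $N^2c_{\min}$ to the bound.

### C.5 Upper Bound for CASCADE: Proof of Theorem 6.2

**From sizes to distributions.** Fix a type $k$. Write $\nu=\nu^k$ and $\mu=nS_k$, so that $\mathbb E[\nu(x)]=\mu(x)$ and $\|\nu(x)-\mu(x)\|_2\le\sqrt{\mu(x)}$.

Fix $a$ and let $z=a/2$. For each of the finitely many prices $c\in[a,2a)$, choose a minimizer $x^*_c$ of $L_c[\mu]$, and let $\bar x=\max(z,\max_cx^*_c)$. Evaluating $L_c[\nu]$ at $x^*_c$ gives
$$\min L_c[\nu]\le\min L_c[\mu]+\int_0^c|\nu-\mu|+\hat X^k_a,\tag{14}$$
where
$$\hat X^k_a=\int_z^{\bar x}|\nu-\mu|+2a\max_c|\nu(x^*_c)-\mu(x^*_c)|.$$

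The first term vanishes unless $\bar x=x^*_c$ for some $c$. In that case, split $[z,\bar x]$ into intervals of length $c$. Cauchy–Schwarz and Lemma C.1(b), with $d=0$, bound its $\|\cdot\|_2$-norm by
$$\int_z^{\bar x}\sqrt\mu\le\sum_{j\ge0}c\sqrt{\mu(z)e^{-j}}\le6a\sqrt{\mu(z)}.$$

For the second term, Lemma C.1(a) gives $\mu(x^*_c)\le2\mu(z)$ for all $c$. Symmetrize with independent uniform signs $\varepsilon_j$. Then condition on the sizes, list them in decreasing order and apply Doob's inequality:
$$\Big\|\max_c|\nu(x^*_c)-\mu(x^*_c)|\Big\|_2\le2\Big\|\max_c\Big|\sum_j\varepsilon_j\mathbf 1\{P^k_j>x^*_c\}\Big|\Big\|_2\le4\sqrt{2\mu(z)}.$$

Averaging the square of the bound in Lemma C.2 over the sizes, we conclude that
$$\|2X^k_a+\hat X^k_a\|_2\lesssim a\sqrt{nS_k(a/2)}.\tag{15}$$

**Summing over prices.** For $u\in(a/4,a/2]$, define
$$g(u)=\sum_k\Big(|\nu^k(u)-nS_k(u)|+\frac4a\big(2X^k_a+\hat X^k_a\big)\Big).$$
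By (14), the function $f=q+g$ satisfies the hypothesis of Lemma C.3. Let $\omega=\sum_k\sqrt{nS_k}$. Since each $S_k$ is nonincreasing, (15) gives $\|g(u)\|_2\le\kappa_1\omega(u)$ for a universal constant $\kappa_1$.

Let $\bar P=n\sum_k\lambda_k$, and note that $\bar P\le\|\omega\|^2$. Lemma C.3 yields
$$\mathbb E[C_{\rm CASCADE}]\le\frac\rho2\|q+\kappa_1\omega\|^2+\frac{\bar P}2.$$
We have $\rho\le1+1/N$, and $\|q\|^2\le N\bar P$ by (2). Lemma 4.2 thus gives $\frac\rho2\|q\|^2\le C^*+\bar P/2$. Taking square roots,
$$\sqrt{\mathbb E[C_{\rm CASCADE}]}\le\sqrt{C^*}+(\kappa_1+\sqrt2)\|\omega\|.$$

**Remaining claims.** The triangle inequality gives $\|\omega\|\le\sum_k\sqrt{n\lambda_k}$. The bound on the excess cost follows by squaring, since $C^*\le Kn^2\sum_k\lambda_k$ and $\|\omega\|^2\le Kn\sum_k\lambda_k$. For exponential sizes,
$$\|\omega\|^2=n\sum_{k,\ell}\frac{2\lambda_k\lambda_\ell}{\lambda_k+\lambda_\ell}\le n\Big(\sum_k\lambda_k+4V\Big)\le\frac{4C^*}n.\qquad∎$$

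### C.6 Lower Bounds: Proof of Proposition 6.3

The two Kullback–Leibler divergences between exponential laws of means $\alpha$ and $\alpha'$ sum to $(\alpha-\alpha')^2/(\alpha\alpha')$. The same formula holds when $\alpha$ and $\alpha'$ are the rates.

**(a) Exponential sizes.** Rank the types by decreasing mean, writing $\lambda_{(j)}=\lambda_{K+1-j}$. Group $1$ consists of ranks $1$ and $2$. For $2\le r\le\log_2K$, group $r$ consists of ranks $2^{r-1}+1,\dots,2^r$. Group $r$ contains at least $4^r/16$ pairs of types. With $v_r=\lambda_{(2^r)}$,
$$V=\sum_{j\ge2}(j-1)\lambda_{(j)}\le2\sum_r4^rv_r.$$

Let $\gamma=1/(2\sqrt n)$. Independently and uniformly, give each type of group $r$ mean $v_r$ or $(1-\gamma)v_r$. Leave the other means unchanged. All these instances belong to $\mathcal E(\boldsymbol\lambda)$.

Fix two types $k,\ell$ of group $r$, and condition on the other means. Two assignments give these types different means, and each has probability $1/4$. The corresponding laws of the sizes have divergence $n\gamma^2/(1-\gamma)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

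Since $I_{k\ell}+I_{\ell k}=n^2$, the expected numbers of wrongly ordered pairs under the two assignments sum to at least $n^2/2$. These two types therefore contribute at least $\frac14\gamma v_r\cdot\frac{n^2}2=v_rn^{3/2}/16$ to the sum in Lemma 4.1, on average. All terms of that sum are nonnegative, so the average excess cost is at least
$$\frac{n^{3/2}}{256}\sum_r4^rv_r\ge\frac{n^{3/2}V}{512}.$$

**(b) Arbitrary sizes.** Rescale so that $\lambda_K=2$. Put
$$\pi_k=\lambda_k/2,\qquad m_k=n\pi_k\ge1,\qquad m=\sum_km_k\ge2,\qquad\gamma_k=\eta/\sqrt{m_k},$$
where $\eta\le1/2$ is a universal constant chosen below.

For $s\in\{-1,1\}^K$, define an instance as follows. A job of type $k$ has size zero with probability $1-\pi_k$. Otherwise, its hazard rate is $1+s_k\gamma_k$ on $[0,1]$ and $1$ afterwards. Its mean is at most $2\pi_k=\lambda_k$.

Let $J$ be the set of jobs of positive size, and $J_k$ those of type $k$. The law of $J$ does not depend on $s$. For an algorithm $A$, define
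$$Z_k^A=\sum_{j\in J_k}\ \sum_{i\in J\setminus\{j\}}\min(D_{ji},1).$$
Then $0\le Z_k^A\le g_k:=|J_k|(|J|-1)$, and $\mathbb E[g_k]=m_k(m-\pi_k)\ge m_km/2$.

Condition on $J$ and apply (4) with $\Gamma(x)=x+s_k\gamma_k\min(x,1)$. By (1),
$$\mathbb E_s[C_A]=\mathbb E_s\Big[\sum_jP_j+\binom{|J|}2\Big]-\sum_ks_k\gamma_k\,\mathbb E_s[Z_k^A].\tag{16}$$
Only the last sum depends on the algorithm. We write $\mathbb E$ for the expectation when $s$ is also drawn uniformly.

*An algorithm that does not know $s$.* A positive size can be generated from an exponential variable of rate $1+s_k\gamma_k$. Keep its value if it is at most $1$, and otherwise replace it by $1$ plus a fresh standard exponential variable.

Given $J$, flipping $s_k$ therefore changes the law of the sizes by at most $6\gamma_k^2|J_k|$ in divergence. Pinsker's inequality, Cauchy–Schwarz and the binomial moments give
$$\mathbb E[s_kZ^A_k]\lesssim\gamma_k\,\mathbb E\big[|J_k|^{3/2}|J|\big]\lesssim\gamma_km_k^{3/2}m=\eta\,m_km.$$

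*An algorithm that knows $s$.* Let $A_s$ order the jobs uniformly at random. It first gives up to one unit of service to each job whose type has sign $+1$. It then completes all remaining jobs, using the same order in both passes.

Fix $J$ and distinct jobs $j\in J_k$, $i\in J$. The event that the first unit of $j$ is served before $i$ ends is independent of $P_j$.

- If $s_k=1$, the event occurs whenever $j$ precedes $i$ in the order or $P_i>1$. Its probability is at least $(1+e^{-1})/2-O(\eta)$.
- If $s_k=-1$, the event requires $j$ to precede $i$. Its probability is at most $1/2$.

A job of positive size has $\mathbb E_s[\min(P_j,1)\mid J]=1-e^{-1}+O(\eta)$. Hence
$$\mathbb E[s_kZ_k^{A_s}]\ge\Big(\frac{1-e^{-1}}{4e}-O(\eta)\Big)\mathbb E[g_k].$$

*Combining both bounds.* Choose $\eta$ small enough, and write $\Sigma=\sum_k\sqrt{m_k}\le m$. By (16), there is a universal $\delta\in(0,1)$ such that $\mathbb E[C_A-C_{A_s}]\ge\delta m\Sigma$. For some $s$, we therefore have $\mathbb E_s[C_A]\ge C^*+\delta m\Sigma$.

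Running the jobs in any fixed order shows that $C^*\le2\,\mathbb E[|J|^2]\le3m^2$. It follows that
$$\sqrt{\mathbb E_s[C_A]}-\sqrt{C^*}\ge\frac{\delta m\Sigma}{2\sqrt{C^*+\delta m\Sigma}}\ge\frac{\delta\Sigma}4=\frac\delta{4\sqrt2}\sum_k\sqrt{n\lambda_k}.\qquad∎$$
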